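# Sharp Worst-Case Horizon Limits for Self-Imitative Reduction with One Imperfectly Trained Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Task reduction joins two solved goal-reaching tasks into a demonstration of a longer one, and self-imitation trains the policy on the result. With exact imitation, this loop solves tasks of length $D$ in $O(\log D)$ phases. We determine how much of this speedup survives inexact imitation, in deterministic environments with exact subgoal search where only the current policy supplies demonstrations. Suppose each fit has error $\delta=2^{-\lambda}$ on its training distribution. After $K\ge\lambda$ phases, the largest task length that the best curriculum can guarantee against a worst-case learner is

$$2^{\,u\lambda-u^2/2+O(\lambda+u\log\lambda)},\qquad u=\min\{\lambda,\ \log(K/\lambda)\}.$$

Self-improvement therefore passes the length $1/\delta$ suggested by compounding errors, but stops at $(1/\delta)^{(1/2+o(1))\log(1/\delta)}$, however long it runs. For learners that fit their training set exactly within a realizable finite class, replay removes this ceiling when the curriculum knows the midpoints of tasks. For classes of at most $D$ policies, the optimal worst-case product of phases and demonstrations per phase is then $2^{2\sqrt{\log D}+O(\log\log D)}$. Logarithms are base two.

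## 1 Introduction

Sparse rewards make long-horizon reinforcement learning (RL) hard, because an untrained agent almost never sees a success. Supervised learning (SL) avoids this difficulty but needs demonstrations. Much recent work therefore has the agent write its own.

One line of work imitates successful or relabeled rollouts (Oh et al., 2018; Ghosh et al., 2021). Another builds demonstrations by composition. *Task reduction* (Li et al., 2021) searches for a subgoal that splits an unsolved task into two solved ones. The PAIR algorithm of Li et al. (2022) alternates such data collection with SL. Its analysis shows that the solvable length doubles in each phase, so $O(\log D)$ phases reach length $D$. Without reduction, $\Omega(D)$ phases can be needed.

That analysis assumes that SL reproduces every demonstration. A fitted network does not, and here its errors feed back into training. A task lost in one phase can no longer be demonstrated by the policy, so it must be rebuilt from shorter tasks, which may themselves have been lost. A union bound certifies only lengths up to about $1/\delta$ when each fit has error $\delta$. On the other hand, later phases can repair earlier mistakes, so one might hope that a small constant error is harmless.

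In this paper, we show that the truth lies strictly between these two guesses, and we locate it. We keep the deterministic dynamics and exact subgoal search of Li et al. (2022), and replace exact imitation by a worst-case learner. Only the latest policy is kept. Our results are as follows.

- **A sharp law for the horizon.** We determine the logarithm of the best guaranteed task length after $K$ phases, with its leading constant when $K/\log(1/\delta)\to\infty$ and $\delta\to0$ (Theorem 5.1). The largest error that permits length $D$ is $2^{-(1+o(1))\sqrt{2\log D}}$. Reaching that length in $O(\log D)$ phases requires, and is permitted by, error $D^{-\Omega(1)}$.
- **Repair without reweighting.** If each demonstrable task is missed with probability at most $\delta$, plain task reduction attains the law under arbitrary correlations between errors (Theorem 5.3). If only the average error is bounded, a suitable curriculum attains it.
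- **A limit for every curriculum.** The matching impossibility result allows goal relabeling, any constant number of subgoals per task, and a curriculum that knows the environment (Theorem 5.4).
- **The cost with a finite policy class.** For learners that fit their training set in a realizable class $\Pi$, a replay scheme that knows task midpoints needs $\ln|\Pi|\cdot2^{2\sqrt{\log D}+O(\log\log D)}$ demonstrations. For phases of bounded size, the constant $2$ is optimal in the worst case (Theorem 5.5).

## 2 Related Work

**Goal-conditioned RL:** Composing goal-reaching values through an intermediate state goes back to Kaelbling (1993). It underlies sub-goal trees (Jurgenson et al., 2020) and Transitive RL (Park et al., 2026). The logarithmic recursion bounds of Li et al. (2022) and Park et al. (2026) concern exact updates.

**Imitation and self-improvement:** Ross and Bagnell (2010) quantify how imitation error compounds along a trajectory. We study how it compounds across generations of a policy. Training on composed solutions also appears in iterated amplification (Christiano et al., 2018). Lee et al. (2025) and Shin et al. (2026) document error propagation and plateaus in self-training, and Liu et al. (2026) analyze easy-to-hard curricula with finite samples.

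The closest result is that of Rajaraman et al. (2026). They learn $T$-step semiautomata from $2^{\tilde O(\sqrt{\log T})}$ labels by recursively combining composition with boosting. Our positive results share their idea of alternating composition with error reduction. Their learner can query true labels and combine many fitted models. Ours has only its current policy as a teacher, so stored skills decay. The two models are not formally comparable, and our lower bounds do not apply to theirs. We know of no earlier ceiling theorem, or matching pair of bounds, for the single-policy loop.

**Computation with faults:** Multi-scale analysis of faults is classical (Gács, 1986), as is parallel computation under adversarial failures (Kanellakis and Shvartsman, 1992). Gravner and Kolesnik (2019) study transitive closure when pairs are blocked independently and permanently. Our faults are transient and correlated. We also use the minimax view of boosting (Freund and Schapire, 1996), weight doubling (Clarkson, 1995), and $\varepsilon$-nets (Haussler and Welzl, 1987).

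## 3 Preliminary

We consider a deterministic MDP with finite state space $\mathcal S$, in which every state can be a goal. A *task* is a pair $x=(s,g)$ with $g\ne s$ reachable from $s$. Its *length* is the shortest-path distance. Let $X$ be the set of tasks and $E$ the set of one-step tasks. A deterministic policy $\pi(s,g)$ *solves* $(s,g)$ if it reaches $g$ from $s$.

For each task of length $d\ge2$, fix a midpoint on a shortest path. It splits the task into two *halves* of length at most $\lceil d/2\rceil$. Both halves of a one-step task are defined to be the task itself.

**Task reduction.** If the current policy solves the set $R$, the *demonstrable* tasks are

$$\Phi(R)=E\ \cup\ R\ \cup\ \{(s,g)\in X:\ (s,s'),(s',g)\in R\text{ for some }s'\}.$$

This is the idealization of Li et al. (2022): one-step goals are available, values are exact, and subgoal search is exhaustive. Our positive results use only that $E\cup R\subseteq\Phi(R)$ and that a task is in $\Phi(R)$ whenever both its halves are in $R$.

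Our negative results allow more. For $B\ge2$, let $\Phi_B(\pi)$ contain every task that can be demonstrated by concatenating at most $B$ segments. Each segment is a single step or a contiguous part of a successful trajectory of $\pi$. This covers goal relabeling (Andrychowicz et al., 2017), up to $B-1$ subgoals, and short bursts of exploration. We do not model the online RL phase beyond this.

**The training loop.** Let $R_k$ be the set solved by $\pi_k$. In phase $k$, a *curriculum* chooses a distribution $\mu_k$ on $\Phi(R_{k-1})$. An *imitator* then returns $\pi_k$, which replaces $\pi_{k-1}$. The curriculum may know the environment and remember the whole history, but it can train only on currently demonstrable tasks. We count phases and demonstrations, not the rollouts needed to evaluate a policy.

Let $\mathcal F_{k-1}$ be the history before the $k$-th fit, including $\mu_k$. An imitator is **$\delta$-accurate** if

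$$\mathbb E\big[\mu_k(X\setminus R_k)\mid\mathcal F_{k-1}\big]\le\delta .\tag{1}$$

It is **pointwise $\delta$-accurate** if

$$\Pr[x\notin R_k\mid\mathcal F_{k-1}]\le\delta\qquad\text{for every }x\in\Phi(R_{k-1}).\tag{2}$$

Neither condition restricts correlations between tasks.

We also consider a finite class $\Pi$, with $|\Pi|\ge2$, that is *realizable*: some member solves every task. A **consistent** imitator receives a finite set of demonstrable tasks and returns an arbitrary member of $\Pi$ that solves them all. When paths are unique, this is behavior cloning with zero training error.

**Guaranteed horizon.** Let $H(K,\delta)$ be the largest $D$ with the following property. For every environment, initial policy, and distribution $\rho$ on tasks of length at most $D$, some curriculum achieves $\mathbb E\,\rho(R_K)\ge1/2$ against every $\delta$-accurate imitator. This quantity is nondecreasing in $K$ and nonincreasing in $\delta$. Throughout, $\lambda=\log(1/\delta)$ and $\ell=\lceil\lambda\rceil$.

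## 4 Method

Under (2), plain task reduction needs no modification. The two procedures below handle the other imitators.

### 4.1 Reweighting Within a Phase

A $\delta$-accurate imitator may miss the same bottleneck task in every phase. Standard reweighting prevents this at the cost of extra fits.

Freeze the current policy as teacher, and give each task in $Y=\Phi(R_{k-1})$ weight one. Perform $Q=\lceil\delta^{-1}\log(2|Y|)\rceil$ fits, each on the normalized weights. After each fit, double the weight of every task it misses. Keep one of the $Q$ policies, chosen uniformly at random.

The result is pointwise $3\delta$-accurate (Lemma A.2). This procedure needs no knowledge of midpoints or of the target distribution.

### 4.2 Pinned Replay

A consistent imitator never forgets a task in its training set. To *pin* a demonstrable task is to include it in every training set until it is released. A pinned task stays solved, and so stays demonstrable.

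Fix an integer $b\ge1$, and put

$$q=\frac1{15(b+1)2^b},\qquad\varepsilon=\frac q{3(b+1)} .$$

For a finite measure $\nu$ on tasks, $\mathrm{net}(\nu)$ is a set of at most $\lceil\varepsilon^{-1}\ln|\Pi|\rceil$ tasks from the support of $\nu$ with the following property: every $\pi\in\Pi$ that solves them misses $\nu$-mass at most $\varepsilon\nu(X)$. Such a set exists. Indeed, a policy that misses more passes that many independent samples with probability below $1/|\Pi|$, and a union bound applies. The net of the zero measure is empty.

Given $\nu$, expand each task $x$ in its support into a full binary tree of depth $b$ by repeatedly taking halves. Every *node* of this tree carries a task and has mass $\nu(x)$. A set of nodes thus defines a measure on tasks.

> **Algorithm 1: $\mathrm{Solve}(j,\nu)$**, for $\nu$ supported on tasks of length at most $2^{jb}$.
>
> If $j=0$, run one phase on $\mathrm{net}(\nu)$ and return.
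> Otherwise, run $\mathrm{Sweep}(\text{all nodes})$ and then $\mathrm{Sweep}(\text{all currently unsolved nodes})$.
>
> **$\mathrm{Sweep}(U)$.** Let $Z$ consist of $U$, the children of nodes in $U$, and all roots.
> 1. Pin $\mathrm{net}(Z\setminus U)$.
> 2. Call $\mathrm{Solve}(j-1,\text{depth-}b\text{ nodes of }U)$, then release the pins of step 1.
> 3. Run $b$ phases, each on a net of the currently demonstrable nodes of $Z$.
>
> Every phase also trains on all pinned tasks.

This curriculum uses the midpoints of tasks that are not yet solved. They serve only to select training tasks. All demonstrations still come from $\Phi(R_{k-1})$.

## 5 Theoretical Analysis

We first state the main result. All proofs are in Appendix A.

**Theorem 5.1.** *For all sufficiently small $\delta$ and all $K\ge\lambda$,*

$$\log H(K,\delta)=u\lambda-\frac{u^2}2+O(\lambda+u\log\lambda),\qquad u=\min\{\lambda,\ \log(K/\lambda)\}.$$

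*The error term is two-sided and its constant is absolute.*

**Corollary 5.2.**

*(a) We have $\sup_K\log H(K,\delta)=\lambda^2/2+O(\lambda\log\lambda)$, and $\lceil\lambda/\delta\rceil$ phases attain this estimate. Hence the largest error at which length $D$ can be guaranteed is $2^{-(1+o(1))\sqrt{2\log D}}$.*

*(b) As $D\to\infty$, length $D$ can be guaranteed in $O(\log D)$ phases if and only if $\delta\le D^{-\Omega(1)}$.*

The formula has a simple interpretation. A task that takes $T$ phases to learn is exposed to $T$ fits. About a $\delta T$ fraction of such tasks can therefore be wiped out shortly before completion. A longer task made of $1/(\delta T)$ such pieces contains one that must be learned twice. So the learning time doubles whenever the length grows by a factor $1/(\delta T)$. The $i$-th doubling adds about $\lambda-i$ to $\log D$, and these gains run out when $T$ is near $1/\delta$.

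The next two theorems make this precise. Put $\kappa=\lceil\log(90\ell^2)\rceil$.

**Theorem 5.3 (repair).** *Let $v$ be an integer with $0\le v\le\ell-\kappa$. Let $K\ge3\ell2^v$ and $h_v=\sum_{i<v}(\ell-\kappa-i)$.*

*(a) If random sets $R_0,R_1,\ldots$ satisfy (2), then every task of length at most $2^{h_v}$ lies in $R_K$ with probability at least $1-6\ell2^v\delta\ge1-1/\ell$.*

*(b) For every distribution $\rho$ on such tasks, some curriculum with one fit per phase achieves $\mathbb E\,\rho(R_K)\ge1-6\ell2^v\delta$ against every $\delta$-accurate imitator.*

The curriculum in (b) comes from an exponentially large linear program. Section 4.1 gives an explicit alternative, with $3\delta$ in place of $\delta$ and $O(\delta^{-1}\log|\mathcal S|)$ fits per phase.

**Theorem 5.4 (obstruction).** *Let $\delta\le2^{-6}$, $B\ge2$ and $v^*=\lceil\lambda+\log(10\ell)\rceil$. For every integer $0\le v\le v^*$ there are a two-action environment, a distribution $\rho$ on tasks of length $D_v$, and an imitator with the following properties.*

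1. *The length satisfies*
$$\log D_v\le1+2\ell\log B+v\log(32\ell^2)+\sum_{i<v}\max\{\lambda-i,0\}.$$
2. *The initial policy solves all one-step tasks. The imitator is pointwise $\delta$-accurate, and $\mu_k(X\setminus R_k)\le\delta$ holds with certainty in every phase.*
3. *Every curriculum that trains on $\Phi_B(\pi_{k-1})$ has $\mathbb E\,\rho(R_K)\le\delta$ for all $K\le\ell2^v$. If $v=v^*$, this holds for all $K$.*

Here $\rho$ is uniform on $\mathrm{poly}(1/\delta)$ tasks. Some spread is necessary, because a curriculum can protect a single task by giving it all the weight.

The restriction to one policy is also essential. Suppose that each phase fits $m$ policies in succession and keeps them all, each satisfying (2) given the earlier ones. The union of their solved sets satisfies (2) with $\delta^m$. By Theorem 5.3(a), $\lceil(1+o(1))\sqrt{2\log D}/\lambda\rceil$ policies then suffice for length $D$.

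Finally, we turn to consistent imitators. Replay stops their errors from accumulating, which removes the term $u^2/2$. The term $u\lambda$ remains, with $\lambda$ replaced by roughly the logarithm of the phase size.

**Theorem 5.5 (finite classes).**

*(a) Let $u,b\ge1$ be integers, and let $\rho$ be a distribution on tasks of length at most $2^{ub}$. With any consistent imitator for a realizable class $\Pi$, $\mathrm{Solve}(u,\rho)$ ends with a policy that solves $\rho$-mass at least $1-2^{-b}$. It uses at most $(2b+1)2^u$ phases, each with at most $(u+1)\lceil45(b+1)^22^b\ln|\Pi|\rceil$ training tasks.*

*(b) Let $N\ge1$, $B\ge2$ and $D\ge B+1$. There are an environment, a task of length at most $D$, a realizable class with $|\Pi|\le D$, and a consistent imitator with the following property. Starting from a policy that solves exactly $E$, every curriculum with at most $N$ training tasks per phase, drawn from $\Phi_B$, needs at least*

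$$2^{\lfloor\log(D/(B+1))/\log(2N+2)\rfloor}$$

*phases to solve the task.*

Taking $u=b=\lceil\sqrt{\log D}\rceil$ in (a) gives

$$KN\le\ln|\Pi|\cdot2^{2\sqrt{\log D}+O(\log\log D)}.$$

For the converse, put $y=\log(2N+2)\le\log N+2$. Part (b) with $B=2$ gives

$$\log(KN)\ \ge\ \frac{\log(D/3)}y+y-3\ \ge\ 2\sqrt{\log(D/3)}-3 .$$

The two bounds match up to a polylogarithmic factor for classes with $|\Pi|\le D$. In particular, phases of polylogarithmic size can force $D^{\Omega(1/\log\log D)}$ phases, although only $O(\log D)$ bits are needed to name the correct policy.

## 6 Conclusion

We determined the worst-case reach of task reduction when one policy is repeatedly retrained with error $\delta$. Repair carries the policy far beyond length $1/\delta$, but only to a quasi-polynomial ceiling, and the logarithmic phase count requires polynomially small error. Keeping several policies raises the ceiling. Exact fitting with replay removes it, at a cost that we determined for small finite classes.

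Our lower bounds use adversarial learners, so they limit what follows from accuracy or consistency alone. Whether gradient-trained networks forget in a similarly correlated way remains open. So does the effect of an inexact critic.

## A Missing Proofs in Section 5

### A.1 Proof of Theorem 5.3(a)

A task $x$ is *absent* at time $k$ if $x\notin R_k$. It is *missed* in phase $k$ if $x\in\Phi(R_{k-1})\setminus R_k$. If the process stops at time $K$, extend it by setting $R_k=X$ for $k>K$.

Let $G_j(t)$ be the supremum, over tasks $x$ of length at most $2^j$ and times $a\ge0$, of

$$\operatorname{ess\,sup}\ \Pr[x\text{ is absent at all times }a,\ldots,a+t\mid\mathcal F_a].$$

Then $G_j$ is nonincreasing and $G_0(1)\le\delta$. Conditioning at time $a+t$ gives $G_j(2t)\le G_j(t)^2$.

**Lemma A.1.** *For $j,r\ge1$,*

$$G_j(r)\le2G_{j-1}(r-1)+3\delta r,\tag{3}$$

$$G_j(2r)\le2G_{j-1}(2r-1)+12\delta r\,G_{j-1}(r-1)+9\delta^2r^2.\tag{4}$$

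*Proof.* Fix $x$ of length at most $2^j$. Call a phase *faulty* if $x$ or one of its halves is missed in it. Given the past, a phase is faulty with probability at most $3\delta$.

Suppose that $x$ is absent at time $c+t$, where $t\ge1$, and that phases $c+1,\ldots,c+t$ are not faulty. Then $x\notin\Phi(R_{c+t-1})$, so some half of $x$ is absent at time $c+t-1$. A solved half stays solved through phases that are not faulty. Hence this half is absent at all times $c,\ldots,c+t-1$. Given $\mathcal F_c$, the probability that some half is absent at all these times is at most $2G_{j-1}(t-1)$. Adding the probability of a faulty phase proves (3).

For (4), split the $2r$ phases into two consecutive windows of $r$ phases.

- If neither window has a faulty phase, the argument above gives the first term.
- Both windows have a faulty phase with probability at most $(3\delta r)^2$.
- If exactly one does, the argument above applies to the other. Conditioning at the boundary between the windows bounds each of the two orders by $3\delta r\cdot2G_{j-1}(r-1)$. ∎

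We next claim that, for integers $T,b\ge1$,

$$G_j(T)\le\delta T\ \text{ and }\ 15b2^b\delta(T+b)\le1\quad\Longrightarrow\quad G_{j+b}(2T+2b)\le\delta(2T+2b).\tag{5}$$

Put $p=\delta(T+b)$. For $0\le i\le b$, put $\alpha_i=G_{j+i}(T+i)$ and $\beta_i=G_{j+i}(2T+2i)$. Then $\alpha_0\le p$ and $\beta_0\le p^2$. By (3), $\alpha_i\le2\alpha_{i-1}+3p$, so $\alpha_i\le4\cdot2^ip$. By (4) and monotonicity,

$$\beta_i\le2\beta_{i-1}+12p\alpha_{i-1}+9p^2\le2\beta_{i-1}+29\cdot2^ip^2 .$$

Thus $\beta_b\le(1+29b)2^bp^2\le30b2^bp^2\le2p$, which proves (5).

Now let $\tau_i=3\ell2^i-2\ell$, so that $\tau_0=\ell$ and $\tau_{i+1}=2\tau_i+2\ell$. We show by induction that $G_{h_i}(\tau_i)\le\delta\tau_i$ for $0\le i\le\ell-\kappa$.

The case $i=0$ follows from $G_0(1)\le\delta$. For the step, take $b=\ell-\kappa-i\ge1$. Since $2^\ell\delta\le2$,

$$15b2^b\delta(\tau_i+b)\le15\ell\cdot2^{\ell-\kappa-i}\,\delta\cdot3\ell2^i\le90\ell^22^{-\kappa}\le1 .$$

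So (5) applies. Monotonicity and $2\tau_i+2b\le\tau_{i+1}$ complete the step.

Finally, let $x$ have length at most $2^{h_v}$ and be absent at time $K\ge\tau_v$. Either it is absent throughout $K-\tau_v,\ldots,K$, or it is missed in one of the last $\tau_v$ phases. The total probability is at most

$$2\delta\tau_v\le6\ell2^v\delta\le12\ell2^{-\kappa}\le1/\ell .\qquad∎$$

### A.2 From Average to Pointwise Accuracy

**Proof of Theorem 5.3(b).** For $R\subseteq X$, define $V_K(R)=\rho(X\setminus R)$ and

$$V_{k-1}(R)=\max_P\ \mathbb E_{R'\sim P}\,V_k(R').$$

Here $P$ ranges over distributions on subsets of $X$ with $P(x\notin R')\le\delta$ for all $x\in\Phi(R)$. The maximizers define a process satisfying (2). By part (a), $V_0(R_0)\le6\ell2^v\delta$.

Each maximization is a feasible, bounded linear program. Strong duality gives multipliers $y_x\ge0$, for $x\in\Phi(R)$, such that

$$V_k(R')\le V_{k-1}(R)+\sum_{x\in\Phi(R)}y_x\big(\mathbf 1\{x\notin R'\}-\delta\big)\qquad\text{for all }R'\subseteq X.$$

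In phase $k$, take $R=R_{k-1}$ and choose $\mu_k$ proportional to $y$, or arbitrarily if $y=0$. By (1), the sum has nonpositive conditional expectation at $R'=R_k$. Hence $\mathbb E\,V_K(R_K)\le V_0(R_0)$. ∎

**Lemma A.2.** *If each fit satisfies (1), the procedure of Section 4.1 satisfies (2) with $3\delta$ in place of $\delta$.*

*Proof.* Condition on the history before the phase. Each fit multiplies the expected total weight by at most $1+\delta$. If $x$ is missed $f_x$ times, its final weight is $2^{f_x}$, so $\mathbb E\,2^{f_x}\le|Y|(1+\delta)^Q$. By Jensen's inequality,

$$\mathbb Ef_x\le\log|Y|+Q\delta/\ln2\le3\delta Q.$$

The retained policy misses $x$ with probability $\mathbb Ef_x/Q$. ∎

### A.3 Proof of Theorem 5.4

**Corridors.** We use the combination lock from the lower bound of Li et al. (2022). A *corridor* has states $0,\ldots,D$. At each state before $D$, one action advances by one. All other actions lead to an absorbing state $\bot$. Tasks with goal $\bot$ have length one. All our policies solve them, and we ignore them below.

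Identify the task $(s,g)$ with the interval $[s,g]$. The *overlap* of two intervals is the length of their intersection. If $\pi$ solves the set $R$, then $\Phi_B(\pi)$ consists of the intervals covered by at most $B$ members of $R\cup E$.

Call a set of intervals *suffix-closed* if, whenever it contains $[s,g]$, it contains $[s',g]$ for all $s<s'<g$. Every such set is exactly the solved set of a policy: advance on the pairs in the set, and move to $\bot$ otherwise.

Given $D_0$ and integers $m_i\ge1$, define blocks as follows. A level-$0$ block is an interval of length $D_0$. A level-$(i+1)$ block consists of $m_i$ consecutive *cells*. Each cell is a *left* level-$i$ block followed by a *right* level-$i$ block. Thus $D_{i+1}=2m_iD_i$. A goal $g$ *lies in* $[p,p']$ if $p<g\le p'$.

We use three more terms.

- A block is *fresh* at time $k$ if every member of $R_k$ overlaps it by at most one.
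- A block is *crossed* at time $k$ if some member of $R_k$ contains it.
- Phase $k$ *obeys* a set $W$ of goals if every member of $R_k$ in the corridor is either in $E$, or is in $\Phi_B(\pi_{k-1})$ and has its goal outside $W$.

**Parameters.** Set

$$\eta=\frac\delta{5\ell},\qquad D_0=B^{2\ell}+1,\qquad m_i=\Big\lceil\frac{3\ell}{\eta2^i}\Big\rceil,\qquad T_0=2\ell,\qquad T_{i+1}=2T_i-2^i .$$

Then $T_i=2^i(2\ell-i/2)\ge\ell2^i$ for $i\le2\ell$. Since $\ell\ge6$, we have $v^*\le2\ell$. Also $2m_i\le32\ell^22^{\max\{\lambda-i,0\}}$, which gives property 1.

**Lemma A.3.** *For $0\le i\le2\ell$ there is a randomized schedule $W_1,\ldots,W_{T_i}$ of sets of goals in a level-$i$ block, with a success event determined by its own coins, such that:*

*(a) given the coins used before step $t$, each goal belongs to $W_t$ with probability at most $i\eta$;*

*(b) the schedule succeeds with probability at least $1-(2^i-1)e^{-3\ell}$;*

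*(c) if the schedule succeeds, the block is fresh at time $a$, and phases $a+1,\ldots,a+t$ obey $W_1,\ldots,W_t$ for some $0\le t\le T_i$, then the block is not crossed at time $a+t$.*

*Proof.* For $i=0$, use empty sets and always declare success. The largest overlap with the block grows by a factor of at most $B$ per phase, so it stays below $D_0$.

For level $i+1$, begin by running one level-$i$ schedule on all right blocks, translated to each of them. In each of its last $2^i$ steps, *strike* with probability $\sigma=\min\{1,m_i\eta\}$, until a strike occurs. A strike chooses a uniformly random cell and adds all goals lying in that cell to the current set.

After a strike, abandon the first schedule and run an independent level-$i$ schedule on the left block of the struck cell. The two runs last at least $2T_i-2^i=T_{i+1}$ steps in total, and we truncate there. If no strike occurs, use empty sets in the remaining steps. Declare success if a strike occurs and both level-$i$ schedules, with all their coins drawn, succeed.

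A strike includes a given goal with probability at most $\sigma/m_i\le\eta$, which proves (a). No strike occurs with probability $(1-\sigma)^{2^i}\le e^{-3\ell}$, which proves (b).

For (c), all right blocks are fresh at time $a$. By induction, none is crossed at any time up to and including the strike. Suppose that cell $J$ is struck in phase $k$. Consider a member of $R_k$, of length at least two, that has positive overlap with the left block of $J$. Its goal cannot lie in $J$, because phase $k$ obeys the strike. So its goal is beyond $J$, and it contains the right block of $J$. This is impossible.

Hence the left block of $J$ is fresh at time $k$. By induction, it is not crossed during the second run. At every time, then, some sub-block is not crossed, so the whole block is not crossed. ∎

**The imitator.** Put

$$T=T_v+1,\qquad\zeta=\frac{\delta^2}{8T},\qquad M=\Big\lceil\frac{4T}{\zeta\delta}\Big\rceil .$$

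Take $M$ disjoint corridors, each a level-$v$ block. Let $\rho$ be uniform on their end-to-end tasks, and let $R_0=E$.

Each corridor $c$ independently *proposes* a set $W^c_k$ in phase $k$. With probability $\eta$ it *resets*: it proposes all its goals, and starts a new level-$v$ schedule in the next phase. Otherwise it proposes the next set of its current schedule, or the empty set if that schedule has ended. A schedule also starts in phase 1. The proposals ignore the curriculum. Given the past, each goal is proposed with probability at most $(v+1)\eta\le\delta/2$.

Call a corridor *heavy* in phase $k$ if its tasks have $\mu_k$-mass above $\zeta$. Let $L$ be the $\mu_k$-mass of tasks that have a proposed goal and lie in corridors that are not heavy. If $L>\delta$, *spare* all corridors. Otherwise spare only the heavy ones.

The imitator returns a policy that solves exactly $\Phi_B(\pi_{k-1})$, minus the tasks of length at least two whose goal is proposed in a corridor that is not spared. This set is suffix-closed, so such a policy exists. Property 2 follows. Moreover, each corridor that is not spared obeys its proposal.

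**The success probability.** Given $\mathcal F_{k-1}$, the variable $L$ is a sum of independent terms in $[0,\zeta]$, with mean at most $\delta/2$. Its variance is therefore at most $\zeta\delta/2$. Chebyshev's inequality gives $\Pr[L>\delta]\le2\zeta/\delta=\delta/(4T)$.

Choose a corridor uniformly at random. Let $a$ be its last reset up to time $K$, with $a=0$ if there is none. Consider four bad events.

1. $K-a>T_v$. This is impossible if $K\le\ell2^v$. If $v=v^*$, its probability is at most $e^{-\eta T_v}\le e^{-2\ell}\le\delta/4$.
2. The schedule started after time $a$ does not succeed. Its coins are independent of $a$, so the probability is at most $2^{2\ell}e^{-3\ell}\le\delta/4$.
3. The corridor is heavy in one of the last $T$ phases. At most $1/\zeta$ corridors are heavy per phase, so the probability is at most $T/(\zeta M)\le\delta/4$.
4. $L>\delta$ in one of the last $T$ phases. The probability is at most $\delta/4$.

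If none occurs, the corridor is fresh at time $a$ and obeys a successful schedule up to time $K$. By Lemma A.3(c), its end-to-end task is unsolved. This proves property 3. ∎

### A.4 Proofs of Theorem 5.1 and Corollary 5.2

Write $\varphi(t)=t\lambda-t^2/2$. On $[0,\lambda]$, this function is increasing with slope at most $\lambda$. Take $\delta$ small enough that $\ell\ge\kappa$.

**Lower bound on $H$.** If $K<3\ell$, then $u=O(1)$ and $H\ge1$ suffices. Otherwise, apply Theorem 5.3(b) with

$$v=\min\{\ell-\kappa,\ \lfloor\log(K/(3\ell))\rfloor\}\le u.$$

This gives $\log H\ge h_v\ge\varphi(v)-v\kappa$. Either $v\ge u-3$, so that $\varphi(u)-\varphi(v)\le3\lambda$, or $v=\ell-\kappa$, so that $\varphi(u)-\varphi(v)\le\kappa^2/2=O(\lambda)$.

**Upper bound on $H$.** Let $v$ be the least nonnegative integer with $\ell2^v\ge K$, or $v^*$ if that is smaller. Theorem 5.4 with $B=2$ gives $H<D_v$. We have $\min\{v,\lambda\}\le u+1$ and $v\le u+O(\log\lambda)$. Moreover,

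$$\sum_{i<v}\max\{\lambda-i,0\}\le\lambda+\varphi(\min\{v,\lambda\})\le\varphi(u)+2\lambda .$$

Hence $\log D_v\le\varphi(u)+O(\lambda+u\log\lambda)$. This proves Theorem 5.1.

**The corollary.** Part (a) is the case $u=\lambda$.

For (b), suppose first that $\delta\le D^{-c}$ for a constant $c>0$. By monotonicity, we may take $\lambda=c\log D$. A sufficiently large constant $u$ then gives $\log H\ge\log D$, with $K=O(\log D)$.

Conversely, suppose that $H(K,\delta)\ge D$ with $K=\lceil C\log D\rceil$ and $C\ge1$. Part (a) forces $\lambda\to\infty$. If $\lambda\ge\log D$, we are done. Otherwise Theorem 5.1 gives

$$\frac{\log D}\lambda=O\Big(1+\log\frac{C\log D}\lambda\Big),$$

so $\log D/\lambda$ is bounded in terms of $C$. ∎

### A.5 Proof of Theorem 5.5(a)

We show by induction on $j$ that $\mathrm{Solve}(j,\nu)$ ends with unsolved $\nu$-mass at most $q\nu(X)$, whichever other tasks are pinned. For $j=0$, the net gives this with $\varepsilon\le q$.

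Let $j\ge1$. The zero measure is trivial, so normalize $\nu(X)=1$. Write $\|U\|$ for the mass of a set $U$ of nodes. In both sweeps, every node outside $U$ is solved at the start, so step 1 pins only demonstrable tasks. Also $\|Z\|\le1+3\|U\|$.

Call a node of $Z$ *defective* in any of the following cases.

- It is outside $U$ and is unsolved at the end of step 2. By the pinned net, these nodes have mass at most $\varepsilon\|Z\|$.
- It is a depth-$b$ node of $U$ and is unsolved at the end of step 2. By induction, these nodes have mass at most $q\|U\|$.
- It is missed in a phase of step 3. By the nets used there, these nodes have mass at most $b\varepsilon\|Z\|$.

Since $q=3(b+1)\varepsilon$, the total defective mass is at most

$$2q\|U\|+q/3.\tag{6}$$

Call a node of $Z$ *clean* if neither it nor any descendant is defective. We claim that a clean node of depth $b-t$ is solved after $t$ phases of step 3, and stays solved until the sweep ends.

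A clean node outside $U$, or of depth $b$, is solved when step 3 begins and is never missed. Any other clean node has two clean children in $Z$. By induction on $t$, both are solved after $t-1$ phases. The node is then demonstrable and is never missed. This proves the claim.

In the first sweep, $Z=U$ contains all nodes and $\|U\|<2^{b+1}$. By (6), the defective mass is at most $5\cdot2^bq$. Each defective node makes at most $b+1$ nodes unclean, all of the same mass as itself. The nodes left unsolved therefore have mass at most $5(b+1)2^bq=1/3$.

In the second sweep, (6) bounds the defective mass by $2q/3+q/3=q$. Every unsolved root has a defective node in its tree, so the unsolved roots have mass at most $q$. This completes the induction, and $q\le2^{-b}$.

The number of phases satisfies $K_0=1$ and $K_j=2(K_{j-1}+b)$, so $K_u\le(2b+1)2^u$. Each active level of the recursion contributes at most one net to a training set. There are at most $u+1$ active levels, and $1/\varepsilon=45(b+1)^22^b$. ∎

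### A.6 Proof of Theorem 5.5(b)

Let $v=\lfloor\log(D/(B+1))/\log(2N+2)\rfloor$. Use one corridor that forms a level-$v$ block, with $D_0=B+1$ and every $m_i=N+1$. Its length is at most $D$, and the target is its end-to-end task.

A level-$0$ block has an address $(c_i,e_i)_{0\le i<v}$. Here $c_i\in\{1,\ldots,N+1\}$ is the index of the cell containing it within its level-$(i+1)$ block, and $e_i\in\{\mathrm{left},\mathrm{right}\}$ is its side of that cell.

A *pattern* is a vector $z\in\{*,1,\ldots,N+1\}^v$. A level-$0$ block is a *barrier* of $z$ if, for every $i$, one of the following holds:

- $z_i=*$ and $e_i=\mathrm{right}$;
- $z_i=c_i$ and $e_i=\mathrm{left}$.

Every pattern has a barrier. Let $\pi_z$ solve exactly the tasks that overlap each barrier of $z$ by at most one. This set is suffix-closed and excludes the target. No task in $\Phi_B(\pi_z)$ contains a barrier of $z$, since barriers have length $B+1$.

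Let $\Pi$ consist of all the policies $\pi_z$ and one policy that solves every task. Then $|\Pi|\le(N+2)^v+1\le D$.

The imitator starts with $z=(*,\ldots,*)$. The initial solved set $E$ is contained in that of $\pi_z$. In each phase, the imitator finds the least $i$ with $z_i=*$. There are at most $N$ training goals, so some index $c$ differs from the coordinate $c_i$ of every level-$0$ block in which a training goal lies. The imitator sets $z_i=c$, resets all lower coordinates to $*$, and returns the new $\pi_z$.

We check that this policy solves every training task. Each new barrier lies in the left block of some cell $J$ with index $c$, whose higher address coordinates match the pattern. The right block of $J$ contains a barrier of the old pattern. No training goal lies in $J$. A training task with positive overlap with the new barrier would therefore end beyond $J$ and contain that old barrier, which is impossible. So the training tasks avoid all new barriers, and the imitator is consistent.

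Reading $*$ as $0$ and every other symbol as $1$, each update increments a $v$-bit counter. The imitator can thus perform $2^v-1$ updates, after which it returns the policy that solves every task. The target is unsolved at all times $0,\ldots,2^v-1$. ∎
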